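# Mixability is Convexity of a Minimal Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Erven, Reid and Williamson proved that a smooth strictly proper loss is $\eta$-mixable exactly when $\eta$ times its Bayes risk, minus the Shannon entropy, is convex. We give a short proof of this theorem for any finite number of outcomes. The function in question is the minimal relative entropy to the exponentiated superprediction set. If the set is convex, then so is the function, by joint convexity of relative entropy. If the function is convex, then each of its linear minorants gives a half-space, and these half-spaces cut out the set. The argument needs neither differentiability nor strict properness, and it allows infinite losses on the boundary of the simplex. We also derive the Hessian form of the theorem and a corrected eigenvalue formula for the mixability constant.

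## 1. Introduction

A learner who combines the advice of $N$ experts would like to do almost as well as the best of them on every sequence of outcomes. How closely this can be achieved depends on the loss function. For an *$\eta$-mixable* loss, the aggregating algorithm (Vovk, 1990, 1995) stays within $(\ln N)/\eta$ of the best expert's cumulative loss, however many rounds are played.

Van Erven et al. (2012, Theorem 10) characterised mixability of a proper loss by comparing the curvature of its Bayes risk with that of log loss. Their proof represents the boundary of the exponentiated superprediction set as a graph, and computes its Hessian using the inverse function theorem and matrix calculus. The later multiclass treatments known to us also rest on second derivatives (Mhammedi and Williamson, 2018; Cabrera Pacheco and Williamson, 2023). A recent variational argument by Liu et al. (2026) concerns two outcomes.

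The present paper proves the full multiclass theorem (Theorem 2) from the log-sum inequality, textbook facts about convex functions, and one short lemma on proper losses. The formula for the mixability constant follows in Corollary 3. In Section 5 we apply it to the Brier score, which also shows that the original formula needs its largest eigenvalue replaced by the smallest. Section 6 compares the proof with earlier work and credits its ingredients. Result numbers for van Erven et al. refer to the manuscript version of their paper.

## 2. Setting

There are $n\ge 2$ outcomes, and $\Delta^n\subset\mathbb R^n$ is the set of probability vectors on them. We write $e_i$ for the point mass on outcome $i$ and $p'x=\sum_i p_ix_i$, with $0\cdot\infty=0$. Inequalities between vectors hold coordinatewise, and $[0,\infty]$ has its usual compact topology.

For $p\in\Delta^n$, let $\tilde p=(p_1,\dots,p_{n-1})'$, and let $\tilde\Delta^n$ be the set of all such $\tilde p$. A function $f$ on $\Delta^n$ is written $\tilde f$ when regarded as a function of $\tilde p$. The Hessian is denoted by $\mathsf H$, and $A\succcurlyeq B$ means that $A-B$ is positive semi-definite.

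## 3. Proper Losses and Superpredictions

A *loss* is a map $\ell\colon\Delta^n\to[0,\infty]^n$, where $\ell_i(q)$ is the cost of prediction $q$ on outcome $i$. Its *Bayes risk* and *superprediction set* are

$$\underline L(p):=\inf_{q\in\Delta^n}p'\ell(q),\qquad S_\ell:=\{x\in[0,\infty]^n : x\ge \ell(q)\text{ for some }q\in\Delta^n\}.$$

The loss is *proper* if $q=p$ always attains the infimum, and *strictly proper* if in addition no other $q$ does. *Log loss*, $\ell_i(q)=-\ln q_i$, has Bayes risk $\underline L_{\log}(p)=-\sum_ip_i\ln p_i$.

Van Erven et al. (2012) work under the first of the following conditions. It implies the second, which is all we need until Hessians appear.

**Condition A** *The loss is strictly proper and continuous, and its restriction to $\operatorname{rel\,int}(\Delta^n)$ is of class $C^1$ (in particular, finite).*

**Condition B** *The loss is proper and continuous, and is finite on $\operatorname{rel\,int}(\Delta^n)$.*

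The next lemma recovers the superprediction set from the Bayes risk.

**Lemma 1** *Under Condition B, $\underline L$ is finite and continuous on $\Delta^n$, and*

$$S_\ell=\{x\in[0,\infty]^n : p'x\ge\underline L(p)\text{ for all }p\in\Delta^n\}.\tag{1}$$

**Proof** Since $\ell$ is continuous, the infimum defining $\underline L$ may be restricted to $q\in\operatorname{rel\,int}(\Delta^n)$. Thus $\underline L\ge0$ is an infimum of real-valued linear functions, so it is finite and upper semicontinuous. Multiplication is lower semicontinuous on $[0,\infty]^2$, so $\underline L(p)=p'\ell(p)$ is also lower semicontinuous.

The inclusion $\subseteq$ in (1) is immediate. Conversely, suppose that $g(p):=p'x-\underline L(p)$ is nonnegative on $\Delta^n$. Being lower semicontinuous, $g$ has a minimiser $q$. We show that $\ell_i(q)\le x_i$ for each $i$. We may assume $x_i<\infty$, so that $g(q)\le g(e_i)<\infty$. For $0<t<1$ and $r=(1-t)q+te_i$, properness gives $\underline L(r)=r'\ell(r)\ge(1-t)\underline L(q)+t\ell_i(r)$. Hence

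$$g(q)\le g(r)\le(1-t)g(q)+t\bigl(x_i-\ell_i(r)\bigr).$$

It follows that $x_i-\ell_i(r)\ge g(q)\ge0$, and letting $t\to0$ gives $\ell_i(q)\le x_i$. ■

## 4. Mixability

For $\eta\ge0$, let $E_\eta(x):=(e^{-\eta x_1},\dots,e^{-\eta x_n})'$. We call $\ell$ *$\eta$-mixable* if $E_\eta(S_\ell)$ is convex. The supremum of all such $\eta$ is the *mixability constant* $\eta_\ell$.

### 4.1 Relative Entropy

For $p\in\Delta^n$ and any $z\in[0,\infty)^n$, not necessarily summing to one, let

$$\mathrm{KL}(p\|z):=\sum_ip_i\ln\frac{p_i}{z_i}.$$

A term with $p_i=0$ is zero, and a term with $p_i>0=z_i$ is $+\infty$. With these conventions, the log-sum inequality (Cover and Thomas, 2006, Theorem 2.7.1) states that nonnegative numbers satisfy

$$\sum_j a_j\ln\frac{a_j}{b_j}\ \ge\ \Bigl(\sum_ja_j\Bigr)\ln\frac{\sum_ja_j}{\sum_jb_j}.$$

Applied with two terms in each coordinate, it shows that $\mathrm{KL}(p\|z)$ is jointly convex in $(p,z)$. Applied with $n$ terms, it gives the Gibbs variational formula

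$$\min_{p\in\Delta^n}\mathrm{KL}(p\|z)=-\ln\sum_iz_i.\tag{2}$$

The minimum is attained at $p$ proportional to $z$, unless $z=0$, in which case both sides are $+\infty$.

### 4.2 The Characterisation

**Theorem 2** *Let $\ell$ satisfy Condition A and let $\eta\ge0$. These four statements are equivalent:*

*(i) $\ell$ is $\eta$-mixable;*

*(ii) $\eta\mathsf H\underline{\tilde L}\succcurlyeq\mathsf H\underline{\tilde L}_{\log}$ everywhere on $\operatorname{int}(\tilde\Delta^n)$;*

*(iii) $\eta\underline L-\underline L_{\log}$ is convex on $\operatorname{rel\,int}(\Delta^n)$;*

*(iv) $\eta\underline{\tilde L}-\underline{\tilde L}_{\log}$ is convex on $\operatorname{int}(\tilde\Delta^n)$.*

*For the equivalence of (i), (iii) and (iv), Condition B suffices.*

**Proof** If $\eta=0$, all four statements hold, because $E_0(S_\ell)$ is a point and entropy is concave. So let $\eta>0$, and put

$$K:=E_\eta(S_\ell),\qquad F:=\eta\underline L-\underline L_{\log}.$$

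The map $E_\eta$ is a bijection from $[0,\infty]^n$ to $[0,1]^n$, and $\mathrm{KL}(p\|E_\eta(x))=\eta\,p'x-\underline L_{\log}(p)$. Therefore the identity $\underline L(p)=\min_{x\in S_\ell}p'x$ and Equation 1 become

$$F(p)=\min_{z\in K}\mathrm{KL}(p\|z),\tag{3}$$

$$K=\{z\in[0,1]^n:\mathrm{KL}(p\|z)\ge F(p)\text{ for all }p\in\Delta^n\}.\tag{4}$$

*(i) ⇒ (iii).* Let $y,z\in K$ attain the minimum in (3) for $p,q$ respectively, and let $0<t<1$. Since $K$ is convex and KL is jointly convex,

$$F\bigl((1-t)p+tq\bigr)\le\mathrm{KL}\bigl((1-t)p+tq\,\big\|\,(1-t)y+tz\bigr)\le(1-t)F(p)+tF(q).$$

*(iii) ⇒ (i).* By Lemma 1, $F$ is continuous, and hence convex on all of $\Delta^n$. A continuous convex function on a closed convex set is the supremum of its affine minorants (Rockafellar, 1970, Theorem 12.1), and on $\Delta^n$ every affine function is linear. So $F(p)=\sup_{\theta\in\Theta}p'\theta$ for some $\Theta\subseteq\mathbb R^n$. Applying (2) to the vector with coordinates $e^{\theta_i}z_i$ gives

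$$\min_{p\in\Delta^n}\bigl(\mathrm{KL}(p\|z)-p'\theta\bigr)=-\ln\sum_ie^{\theta_i}z_i.$$

By (4), a point $z\in[0,1]^n$ lies in $K$ exactly when this quantity is nonnegative for every $\theta\in\Theta$. Thus

$$K=\Bigl\{z\in[0,1]^n:\sum_ie^{\theta_i}z_i\le1\text{ for all }\theta\in\Theta\Bigr\},$$

which is an intersection of half-spaces and so is convex.

*(iii) ⇔ (iv).* The map $p\mapsto\tilde p$ is an affine bijection between the two domains.

*(iv) ⇔ (ii).* Only this step uses Condition A. For $p,r\in\operatorname{rel\,int}(\Delta^n)$, properness gives

$$(r-p)'\ell(r)\le\underline L(r)-\underline L(p)\le(r-p)'\ell(p).$$

Take $r=p+t(e_i-e_n)$, divide by $t$ and let $t\to0$. This shows that the $i$th partial derivative of $\underline{\tilde L}$ is $\ell_i(p)-\ell_n(p)$, which is $C^1$. Hence $\tilde F$ is $C^2$ on the open convex set $\operatorname{int}(\tilde\Delta^n)$, and it is convex there if and only if $\mathsf H\tilde F\succcurlyeq0$ throughout. ■

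### 4.3 The Mixability Constant

Solving (ii) for $\eta$ is a matter of linear algebra. We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Corollary 3** *Under Condition A,*

$$\boxed{\ \frac1{\eta_\ell}=\sup_{\tilde p\in\operatorname{int}(\tilde\Delta^n)}\lambda_{\max}\Bigl(\bigl(\mathsf H\underline{\tilde L}_{\log}(\tilde p)\bigr)^{-1}\,\mathsf H\underline{\tilde L}(\tilde p)\Bigr).\ }\tag{5}$$

*If $\mathsf H\underline{\tilde L}$ is invertible throughout $\operatorname{int}(\tilde\Delta^n)$, this is equivalent to*

$$\eta_\ell=\inf_{\tilde p\in\operatorname{int}(\tilde\Delta^n)}\lambda_{\min}\Bigl(\bigl(\mathsf H\underline{\tilde L}(\tilde p)\bigr)^{-1}\,\mathsf H\underline{\tilde L}_{\log}(\tilde p)\Bigr).\tag{6}$$

**Proof** Fix $\tilde p$, and let $A=-\mathsf H\underline{\tilde L}(\tilde p)$ and $B=-\mathsf H\underline{\tilde L}_{\log}(\tilde p)$. As an infimum of linear functions, $\underline L$ is concave, so $A\succcurlyeq0$. If $v\in\mathbb R^n$ sums to zero and $\tilde v$ consists of its first $n-1$ coordinates, then

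$$\tilde v'B\tilde v=\sum_{i=1}^n v_i^2/p_i,\tag{7}$$

so $B$ is positive definite. The inequality in (ii) reads $B\succcurlyeq\eta A$, which holds exactly when $\eta\,\lambda_{\max}(B^{-1/2}AB^{-1/2})\le1$. The matrix here is similar to $B^{-1}A$, so Theorem 2 gives (5). If $A$ is invertible, the eigenvalues of $B^{-1}A$ are positive and their reciprocals are the eigenvalues of $A^{-1}B$. This gives (6). ■

Theorem 13 of van Erven et al. (2012) has $\lambda_{\max}$ where (6) has $\lambda_{\min}$. The two agree when $n=2$, but the next section shows that the version with $\lambda_{\max}$ fails for every $n\ge3$. The correct form (5) already appears in Mhammedi and Williamson (2018).

## 5. Application to the Brier Score

The Brier score $\ell_i(q)=\|e_i-q\|_2^2$ is a polynomial, and $p'\ell(q)=1-\|p\|_2^2+\|p-q\|_2^2$. So it satisfies Condition A, with $\underline L(p)=1-\|p\|_2^2$. We recover a result of Vovk and Zhdanov (2009).

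**Corollary 4** *For every $n\ge2$, the Brier score has $\eta_\ell=1$.*

**Proof** By (7), statement (ii) says that

$$\eta\le R_p(v):=\frac{\sum_iv_i^2/p_i}{2\sum_iv_i^2}$$

for all $p\in\operatorname{rel\,int}(\Delta^n)$ and all nonzero $v$ that sum to zero. Such a $v$ has $|v_i|\le\|v\|_1/2$ for every $i$. Together with the Cauchy–Schwarz inequality, this gives

$$2\sum_iv_i^2\le\|v\|_1^2\le\sum_iv_i^2/p_i.$$

Thus $R_p(v)\ge1$. On the other hand, $R_p(e_1-e_2)=(1/p_1+1/p_2)/4$ tends to $1$ as $p_1,p_2\to1/2$. ■

For this loss, the largest eigenvalue of the matrix in (6) is $\max_vR_p(v)$. If $p_i$ and $p_j$ are the two smallest coordinates of $p$, then $R_p(e_i-e_j)\ge1/(p_i+p_j)\ge n/2$. At the uniform distribution, $R_p$ is identically $n/2$. So (6) with $\lambda_{\max}$ would give $n/2$ instead of $1$.

## 6. Discussion

**Earlier proofs.** The proof of van Erven et al. (2012) runs through their Lemmas 1 and 3–9. These establish that several maps are homeomorphisms, express the boundary of $K$ through their inverses, and differentiate the result twice. Equations 3 and 4 treat $K$ as a whole, so no parametrisation of its boundary is needed.

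This also removes the need to invert $\mathsf H\underline{\tilde L}$, which can be singular under Condition A. For example, let $n=2$ and $h(t)=1-(t-\tfrac12)^4$. Take $\ell_1(t,1-t)$ and $\ell_2(t,1-t)$ to be the values at $1$ and at $0$ of the tangent line to $h$ at $t$. Since $h$ is positive and strictly concave on $[0,1]$, this is a nonnegative, strictly proper polynomial loss. Its Bayes risk is $h$, whose second derivative vanishes at $1/2$. Theorem 2 and Equation 5 cover such losses.

Mhammedi and Williamson (2018) extend the formula for $\eta_\ell$ to general prediction spaces. They assume a twice differentiable Bayes risk, and argue through support losses and generalised mixability. Cabrera Pacheco and Williamson (2023) assume a $C^2$ loss and compare the second fundamental forms of loss surfaces. Closer in spirit to our proof is the treatment of binary losses by Liu et al. (2026), who obtain mixability from a curvature bound by a variational step and a continuity argument on the interval of predictions.

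**Sources of the ingredients.** The duality between a superprediction set and its Bayes risk is well known (Kalnishkan et al., 2004; Williamson and Cranko, 2023). For finite losses and finite $x$, Equation 1 also follows from the lemma of Levin used by Chernov et al. (2010). Our proof of it is the maximum entropy argument for finding a minimax act, as in Grünwald and Dawid (2004). The formula for the gradient of the Bayes risk is classical (Savage, 1971). Reid et al. (2015) use the Gibbs formula to study mixability, applying it to distributions over experts, whereas we apply it to distributions over outcomes.

When $K$ is convex, (3) says that $\eta\underline L$ is the entropy function of the *convex corner* $K$, in the sense of Csiszár et al. (1990). They show that the entropies of a convex corner and of its antiblocker add up to the Shannon entropy, so the implication from (i) to (iii) is implicit in their work. The vectors $(e^{\theta_i})_i$ in our converse belong to that antiblocker. What we add is the observation that (3) and (4) hold before $K$ is known to be convex, and that each yields one direction of the multiclass theorem.

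## 7. Conclusion

For a loss satisfying Condition B, the set $E_\eta(S_\ell)$ and the function $\eta\underline L-\underline L_{\log}$ determine each other through relative entropy, and the log-sum inequality carries convexity from either one to the other. Smoothness is needed only to express that convexity in terms of Hessians.
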